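# Universal Rate-Distortion-Classification Representations for Every Source and All Randomly Oriented Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion-classification (RDC) framework [3] adds a constraint on downstream prediction to lossy compression. Nguyen, Nguyen and Bose [1] asked whether one encoder can serve all distortion-classification targets attainable at a given rate, and gave a positive answer for a scalar Gaussian source with one jointly Gaussian label. We prove a universality theorem for every source on the unit sphere of $\mathbb R^n$, $n\ge3$, every rate and every task, where the risk of a task is averaged over its orientation. A single encoder matches the best mean squared error (MSE) at rate $R$ and, on all tasks with $m$ decisions, comes within $\varepsilon$ of the best rate-$R$ encoder designed for that task. For fixed $\varepsilon$ and large $m$, it uses $O(\log m\log\log m)$ extra nats in total, whatever the source, dimension and rate. The tasks need only be measurable, and order $\log m$ extra nats can be necessary. The same encoder competes with encoders that know the orientations, once the number of tasks is large compared with $R\log m$. For stationary ergodic sources and bounded $m$, we determine the optimal risk from the distortion-rate function and show that every MSE-optimal code attains it.

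## 1 Introduction

Classical rate-distortion theory judges a code by the fidelity of its reconstruction. Compressed data are also used by classifiers, which are often chosen after the encoder has been fixed. Following the introduction of perception constraints by Blau and Michaeli [2], Wang et al. [3] added classification constraints and studied their tradeoff with rate and distortion.

Such a tradeoff suggests that each objective needs its own encoder. Zhang et al. [4] introduced universal representations to test this for perception, and Nguyen, Nguyen and Bose [1] did so for classification. The latter work finds no rate penalty for a scalar Gaussian source with a jointly Gaussian label. For general sources it studies the region reachable from a fixed representation, but leaves the size of the penalty open.

Some restriction is needed before one encoder can serve all labels, since a competitor that knows the label can simply transmit it. In this paper, the competitor knows the task up to a rotation of the input. The task is otherwise arbitrary: it may be a halfspace, a parity, a deep network or a hash function. There are many ways to tailor an encoder to such a task. It could describe low-order digits, describe a few coordinates very accurately, or give up on part of the source.

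We show that, up to a small overhead, none of these strategies improves on Euclidean vector quantization. For every decision rule, the inputs on which it does well can be essentially covered by a bounded number of caps, whose radius depends only on the task and the risk level (Theorem 1). This yields one encoder that is simultaneously near-optimal for MSE and for all tasks (Theorem 2). Its overhead is optimal in $m$ up to a factor $\log\log m$ (Theorem 3). We then treat competitors that know the orientations (Theorem 4) and ergodic sources (Theorem 5).

## 2 Related Work

Beyond the Gaussian case [1], upper and lower bounds on the RDC rate penalty are known for Bernoulli sources with a fixed label [5]. Stiles and Wornell [6] solve a multitask information bottleneck for Gaussian sources and linear Gaussian tasks. They show that specialized objectives can beat reconstruction when the tasks favor known directions. Harbuzova, Ordentlich and Polyanskiy [7] bound the price of universality over quadratic distortion measures for Gaussian sources.

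A second line of work asks for the rate needed to solve a family of tasks almost perfectly. Dubois et al. [8] answer this for tasks that share an invariance. Kremer, Nisan and Ron [9] and Hu et al. [10] characterize the worst case over sources by a dual VC dimension. Our comparison is with the best code for the given source at the given rate, including rates at which the error is large. We need no bound on the complexity of the tasks.

The closest results concern random orientations. Huang et al. [11] derive universal features from rotation-invariant ensembles of attributes, in a regime of weak dependence. Reeves [12] proves that low-dimensional random projections remain nearly Gaussian after conditioning on side information. Kipnis and Reeves [13] show that random spherical codes act like Gaussian noise on Lipschitz estimators. Our converse applies to all codes and all bounded measurable losses.

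The proofs use the Brascamp–Lieb inequality on the rotation group of Barthe, Cordero-Erausquin, Ledoux and Maurey [14]. Lemma 2 is related to the equator sampling theorem of Klartag and Regev [15]. The second-order condition in the proof of Theorem 1 is a version of the stability condition in deterministic annealing [16]. The covering argument for Theorem 4 follows T. Zhang [17].

## 3 Rate-Distortion-Classification with Randomly Oriented Tasks

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, $n\ge3$, and let $\sigma$ be its uniform probability measure. The source $X$ has an arbitrary law on $\mathbb S$. It may, for instance, be a normalized embedding of an image. An *encoder of rate $R$* is a Borel map $f$ on $\mathbb S$ with at most $e^R$ values. Thus rates are fixed lengths, measured in nats for the whole vector. We write $C_0,c_0$ for positive absolute constants that may change from line to line.

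**Distortion.** Let $D(f)=\mathbb E\|X-\mathbb E[X\mid f(X)]\|^2$, and let $D^*(R)$ be its minimum over encoders of rate $R$.

**Classification.** A *task with $m\ge2$ decisions* is a list $\ell=(\ell_1,\dots,\ell_m)$ of Borel functions $\mathbb S\to[0,1]$. For a label $S$ on any alphabet and a loss $\Delta$ with values in $[0,1]$, take $\ell_a(x)=\mathbb E[\Delta(S,a)\mid X=x]$. Throughout,
$$k=\lceil\log m\rceil+1 .$$

**Definition 1 (Classification Risk).** The risk of $f$ on the task $\ell$ in orientation $U\in SO(n)$ is
$$r_\ell(f,U)=\mathbb E\min_a\mathbb E[\ell_a(UX)\mid f(X)] .$$
Let $\bar r_\ell(f)$ be its mean over Haar-distributed $U$. Let $r^*_\ell(R)$ be the infimum of $\bar r_\ell(f)$ over encoders of rate $R$.

**Justification for the random orientation.** The decoder knows $U$ and the encoder does not. Every rotation-invariant distribution of tasks is a mixture of randomly oriented tasks, so our results cover all such distributions. One example is the label $\phi(WX)$, where $W$ has independent standard Gaussian entries and $\phi$ is any measurable function.

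## 4 Bounds on the Classification Risk for a General Source

We call $d(x,y)=1-\langle x,y\rangle=\frac12\|x-y\|^2$ the distance between $x$ and $y$. Let $B(y,t)=\{x\in\mathbb S:d(x,y)\le t\}$ be the corresponding cap. Let $T_th(y)$ be the uniform average of $h$ over the points at distance exactly $t$ from $y$.

**Definition 2 (Task Profile and Risk Function).** The *profile* of a task is
$$\Psi_\ell(t)=\int\min_aT_t\ell_a\,d\sigma,\qquad 0\le t\le1 .$$
A *decision rule* is a random variable $A\in\{1,\dots,m\}$, jointly distributed with a Haar rotation $U$. Its *risk function* is $g(x)=\mathbb E\,\ell_A(Ux)$.

A decoder chooses one risk function $g_z$ for each message $z$, and $\bar r_\ell(f)$ is the minimum of $\mathbb E\,g_{f(X)}(X)$ over these choices. The following theorem describes what a single message can achieve.

**Theorem 1 (Distance Determines the Classification Risk).** *Let $0<\varepsilon\le\frac12$, $\delta=1/\lceil36\sqrt k/\varepsilon\rceil$ and $L=\delta^{-2}$. There is $M=M(m,\varepsilon)\ge1$ with*
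$$\log M\le C_0\,\varepsilon^{-2}k\log(k/\varepsilon)$$
*such that the following holds for all $n\ge3$. Every task with $m$ decisions has a function $\Phi:[0,1]\to[0,1]$, continuous on $(0,1]$ and with $\Phi(0)=\Psi_\ell(0)$, that satisfies:*

*(a) For all $y\in\mathbb S$ and $0\le s\le t\le1$, some risk function $g$ satisfies $g(x)\le\Phi(t)+\varepsilon$ whenever $|d(x,y)-s|\le\delta t$.*

*(b) For every risk function $g$ and every $t\in(0,1]$, each probability measure carried by $\{g<\Phi(t)-\varepsilon\}$ gives mass at least $1/M$ to some cap $B(y,t)$.*

*If $n\ge L+2$, one may take $\Phi=\Psi_\ell$, and (b) also holds with $\delta^{-1}(1+2/t)^L$ in place of $M$.*

*Proof.* See Appendix A.1.

By (a), locating the source to within distance $t$ is enough to reach risk $\Phi(t)$. By (b), a message that achieves a lower risk already locates the source to that accuracy, up to about $\log M$ nats. The radius is the same in both parts, and $M$ does not depend on it.

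## 5 Universal Representations

### 5.1 Definitions

**Definition 3 (Universal Encoder and Rate Penalty).** An encoder $f$ is *$(R,m,\varepsilon)$-universal* for $X$ if
$$D(f)\le D^*(R)\qquad\text{and}\qquad\bar r_\ell(f)\le r_\ell^*(R)+\varepsilon\quad\text{for every task $\ell$ with $m$ decisions.}$$
The *rate penalty* $A_X(R,m,\varepsilon)$ is the infimum of the $b\ge0$ for which such an encoder of rate $R+b$ exists.

This is a fixed-length counterpart of the penalty in [1]. A universal encoder reaches, up to $\varepsilon$ in risk, the whole rate-$R$ distortion-classification region of every task.

### 5.2 Main Results

**Theorem 2 (Universality for Every Source).** *For every $n\ge3$, every source $X$ on $\mathbb S$, and all $R\ge0$, $m\ge2$ and $0<\varepsilon\le\frac12$,*
$$A_X(R,m,\varepsilon)\le C_0\,\varepsilon^{-2}k\log(k/\varepsilon),\qquad k=\lceil\log m\rceil+1 .$$

*Proof.* See Appendix A.2.

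For binary classification at fixed accuracy, the penalty is a constant number of bits for the entire vector. The conditional entropy criterion of [1, 3] is also covered.

**Corollary 1 (Conditional Entropy).** *For every source, $R$, $m$ and $\varepsilon$ as above, there is an encoder $f^\star$ of rate $R+C_0\varepsilon^{-2}m\log^4(m/\varepsilon)$ with the following property. Let $p(\cdot\mid x)$ be any label channel with $m$ classes. Let $U$ be a Haar rotation independent of $X$, and let $S\sim p(\cdot\mid UX)$. Then every encoder $f$ of rate $R$ satisfies*
$$D(f^\star)\le D(f),\qquad H(S\mid f^\star(X),U)\le H(S\mid f(X),U)+\varepsilon .$$

*Proof.* See Appendix A.3.

An arbitrarily small perturbation makes the reproduction points of $f^\star$ distinct. The reconstruction $\hat X$ then satisfies $H(S\mid\hat X,U)=H(S\mid f^\star(X),U)$, so one reconstruction serves both criteria.

**Theorem 3 (Lower Bound on the Rate Penalty).** *If $n\ge C_0\log m$, there are a source on $\mathbb S$ and a rate $R$ with*
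$$A_X(R,m,\tfrac14)\ge\tfrac1{31}\log m-C_0 .$$

*Proof.* See Appendix A.4.

For fixed $\varepsilon\le\frac14$, the worst-case penalty is therefore of order between $\log m$ and $\log m\log\log m$.

We next consider $K$ labels, as in the model of [1, 3], and allow the competitor to know all of them exactly.

**Theorem 4 (Competitors That Know the Tasks).** *Let $f^\star$ be $(R,m,\varepsilon)$-universal, with $0<\varepsilon\le\frac12$. Let $\ell^1,\dots,\ell^K$ be tasks with $m$ decisions, and let $U_1,\dots,U_K$ be independent Haar rotations. Suppose that*
$$K\ge C_0\,\varepsilon^{-4}\big(R+\log(1/\varepsilon)\big)\log(m/\varepsilon).$$
*Then, with probability at least $1-2e^{-2K\varepsilon^2}$, all encoders $f$ of rate $R$ simultaneously satisfy*
$$\frac1K\sum_{i=1}^Kr_{\ell^i}(f^\star,U_i)\le\frac1K\sum_{i=1}^Kr_{\ell^i}(f,U_i)+7\varepsilon .$$

*Proof.* See Appendix A.5.

Finally we turn to block coding. Let $X_1,X_2,\dots$ be a real stationary ergodic process with $P=\mathbb EX_1^2<\infty$ and quadratic distortion-rate function $\mathcal D(\rho)$. Encoders act on $X^n$, and tasks act on its direction $X^n/\|X^n\|$, defined arbitrarily when $X^n=0$. A sequence of codes is *MSE-optimal at rate $\rho$* if its rates are $n\rho+o(n)$ and its per-letter MSE tends to $\mathcal D(\rho)$.

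**Theorem 5 (Asymptotic Universality).** *Suppose that $\rho>0$ and $0<\mathcal D(\rho)<P$, and put $t_\rho=1-\sqrt{1-\mathcal D(\rho)/P}$. Let $\ell^{(n)}$ be any tasks with $m_n$ decisions, where $\log m_n=o(n)$.*

*(a) All encoders $f_n$ of rate $n\rho+o(n)$ satisfy $\bar r_{\ell^{(n)}}(f_n)\ge\Psi_{\ell^{(n)}}(t)-o(1)$ for each fixed $t\in(0,t_\rho)$.*

*(b) Every MSE-optimal sequence, extended by $O(\log n)$ nats that do not depend on the task, has risk at most $\Psi_{\ell^{(n)}}(t)+o(1)$ for each fixed $t\in(t_\rho,1]$.*

*(c) If $m_n$ is bounded, the optimal risk is $\Psi_{\ell^{(n)}}(t_\rho)+o(1)$, and every MSE-optimal sequence attains it without modification.*

*Proof.* See Appendix A.6.

The function $\mathcal D$ is strictly decreasing where it is positive. Parts (a) and (b) therefore give zero penalty per letter for all tasks with subexponentially many decisions.

## 6 Illustrations

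**Linear classification.** Take a halfspace through the origin, with the zero-one loss. A random hyperplane separates two points at angle $\theta$ with probability $\theta/\pi$, so $\Psi(t)=\frac1\pi\arccos(1-t)$. For every source in Theorem 5, the least error over all codes of rate $\rho$ tends to
$$\frac1\pi\arcsin\sqrt{\mathcal D(\rho)/P}.$$

**Few known tasks.** For a white Gaussian source this limit is $\frac1\pi\arcsin e^{-\rho}>0$. An encoder that knows $K\le n\rho/\log2$ hyperplanes can send all their labels without error. Hence $K$ must grow at least linearly with $R$ in Theorem 4.

**The circle.** Theorem 2 fails for $n=2$. Take a uniform angle $\theta$ and the label $\operatorname{sign}\cos(j\theta)$. Sending the unrotated label costs one bit and gives mean error $\frac14$. For any fixed encoder, the error tends to $\frac12$ as $j\to\infty$, as one sees by approximating its cells with finite unions of arcs.

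## 7 Conclusion

For rotation-invariant ensembles of tasks, one vector quantizer serves reconstruction and all classification problems. Its overhead depends only on the accuracy and the number of decisions. The results concern fixed-length codes and do not address computation. They make no claim about a single task in a prescribed orientation. It remains open whether the factor $\log\log m$ can be removed from Theorem 2, and whether the overhead in Corollary 1 can be made polylogarithmic in $m$.

---

# Supplementary Material

## A Theoretical Results

### A.1 Proof of Theorem 1

Write $\Psi=\Psi_\ell$ and $\eta=\sqrt{k/(n-2)}$. The operator $T_t$ commutes with rotations, so every risk function satisfies
$$T_tg(y)=\mathbb E\,T_t\ell_A(Uy)\ge\Psi(t)\qquad(y\in\mathbb S,\ 0\le t\le1).\tag{1}$$
Equality holds when $A$ minimizes $T_t\ell_a(Uy)$. The case $t=0$ gives $g\ge\Psi(0)$ and proves (a) for $t=0$. From now on $t>0$ in (a).

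We use the following inequality [14, Proposition 9]. Let $V$ be a Haar rotation of a Euclidean space of dimension at least two. Let $v_i$ be unit vectors and $c_i>0$, with $\sum_ic_iv_iv_i^\top\preceq I$. Then, for nonnegative functions $h_i$,
$$\mathbb E\prod_ih_i(Vv_i)^{c_i/2}\le\prod_i\big(\mathbb E\,h_i(Vv_i)\big)^{c_i/2}.\tag{2}$$

The first lemma says that a risk function differs from its spherical mean in only about $k$ directions.

**Lemma 1.** *Fix $y\in\mathbb S$. For $t\in[0,2]$ and a unit vector $v\perp y$, put $x(t,v)=(1-t)y+\sqrt{t(2-t)}\,v$. If a finite measure $\lambda$ on such pairs satisfies $\int vv^\top d\lambda\preceq\kappa I$ with $\kappa>0$, then every risk function satisfies*
$$\int\big(g(x(t,v))-T_tg(y)\big)^2d\lambda\le\kappa k .$$

*Proof.* Apply Carathéodory's theorem to the pair formed by $vv^\top$ and the integrand. We may then assume that $\lambda$ consists of finitely many atoms $(t_i,v_i)$, of masses $\kappa c_i$. Put
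$$F_{i,a}=\ell_a(Ux(t_i,v_i))-T_{t_i}\ell_a(Uy),\qquad b_i=\mathbb EF_{i,A}=g(x(t_i,v_i))-T_{t_i}g(y).$$
Given $Uy$, we can write $U=U_0V$, with $U_0$ fixed and $V$ a Haar rotation of $y^\perp$. Then $F_{i,a}$ is a centered function of $Vv_i$ with range in an interval of length one.

Apply (2) to $h_i=\exp(4b_iF_{i,a})$ and use Hoeffding's lemma. For each fixed $a$,
$$\mathbb E\exp\Big(2\sum_ic_ib_iF_{i,a}\Big)\le\exp\Big(\sum_ic_ib_i^2\Big).$$
By Jensen's inequality and a sum over $a$,
$$\exp\Big(2\sum_ic_ib_i^2\Big)\le\mathbb E\exp\Big(2\sum_ic_ib_iF_{i,A}\Big)\le m\exp\Big(\sum_ic_ib_i^2\Big).$$
Hence $\sum_ic_ib_i^2\le\log m\le k$. ∎

**Lemma 2.** *Every risk function satisfies the following inequalities at all points of $\mathbb S$.*

*(i) If $t_1,t_2\in[0,2]$ and $1-t=(1-t_1)(1-t_2)$, then $|T_tg-T_{t_1}T_{t_2}g|\le\eta$.*

*(ii) If $t\in(0,1]$ and $t'\in[0,2]$, then $|T_{t'}g-T_tg|\le\sqrt k\,|t'/t-1|+2\eta$.*

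*(iii) If $0\le t\le t'\le1$, then $T_{t'}g\ge\Psi(t)-\eta$.*

*Proof.* For $c\in[-1,1]$ define $t(c)$ by
$$1-t(c)=(1-t_1)(1-t_2)+c\sqrt{t_1(2-t_1)t_2(2-t_2)} .$$
We claim that
$$|T_{t(c)}g-T_{t_1}T_{t_2}g|\le\sqrt k\,|c|+\eta.\tag{3}$$
The left side vanishes if $t_1\in\{0,2\}$. Otherwise fix $w\in\mathbb S$ and draw $y$ uniformly at distance $t_1$ from $w$. Let $v_0\perp y$ be the unit vector pointing toward $w$. Draw a unit vector $v\perp y$ uniformly subject to $\langle v,v_0\rangle=c$, and let $x=x(t_2,v)$.

Then $\mathbb E[vv^\top\mid y]\preceq\max\{c^2,1/(n-2)\}I$. Lemma 1 and Cauchy–Schwarz give
$$\big|\mathbb E[g(x)\mid y]-T_{t_2}g(y)\big|\le\sqrt k\,|c|+\eta .$$
By symmetry about $w$, the point $x$ is uniform at distance $t(c)$ from $w$. Averaging over $y$ proves (3).

Part (i) is the case $c=0$. Part (ii) is trivial if $|t'/t-1|>1$. Otherwise take $t_1=t_2=1-\sqrt{1-t}$, so that $t(c)=(1-c)t$, and apply (3) with $c=0$ and with $c=1-t'/t$. For (iii), choose $t_1$ with $(1-t_1)(1-t)=1-t'$ and combine (i) with (1). ∎

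To make $M$ independent of the radius, we use spherical harmonics. Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S$, normalized by $P_j(1)=1$. The following facts are standard [18, Chapter 2]. The operator $T_t$ multiplies harmonics of degree $j$ by $P_j(1-t)$. On $[-1,1]$,
$$|P_j|\le1,\qquad|P_j'|\le\lambda_j:=\frac{j(j+n-2)}{n-1}.$$
With $\alpha=(n-4)/2$ and $I_\alpha=\int_{-1}^1(1-v^2)^\alpha dv$, Laplace's formula reads
$$P_j(s)=\frac1{I_\alpha}\int_{-1}^1\big(s+iv\sqrt{1-s^2}\big)^j(1-v^2)^\alpha\,dv.\tag{4}$$
In particular, $t\mapsto T_t\ell_a$ is continuous in $L^2(\sigma)$, so $\Psi$ is continuous.

**Lemma 3.** *If $j,q\ge1$ are integers, $n\ge4q+4$ and $|s|<1$, then*
$$|P_j(s)|\le\Big(\frac{9q}{\lambda_j(1-s^2)}\Big)^q .$$

*Proof.* Put $b=\sqrt{1-s^2}$. Since $I_{\gamma-1}/I_\gamma=1+1/(2\gamma)$, we have $I_{\alpha-r}\le(3/2)^rI_\alpha$ for integers $0\le r\le\alpha$.

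Suppose first that $j<n$, so that $\lambda_j\le2j$. We have
$$|s+ivb|^j\le e^{-jb^2(1-v^2)/2}\le\Big(\frac{2q}{ejb^2(1-v^2)}\Big)^q .$$
Then (4) gives $|P_j(s)|\le(3q/(ejb^2))^q$, which suffices.

Suppose next that $j\ge n$, so that $\lambda_j\le3j^2/n$. Put $r=2q\le\alpha$ and $h(v)=(1-v^2)^\alpha$. Then $h^{(r)}=(1-v^2)^{\alpha-r}G$, where $G$ is a polynomial of degree $r$ whose leading coefficient has modulus at most $n^r$. The derivatives of $h$ of order less than $r$ vanish at $\pm1$. Cauchy–Schwarz and integration by parts give
$$\Big(\int|h^{(r)}|\Big)^2\le I_{\alpha-r}\int h^{(r)}G=I_{\alpha-r}\int h\,G^{(r)}\le(3rn/2)^rI_\alpha^2 .$$
Integrating (4) by parts $r$ times now yields
$$|P_j(s)|\le(jb)^{-r}(3rn/2)^{r/2}=\Big(\frac{3qn}{j^2b^2}\Big)^q,$$
which also suffices. ∎

For $3\le n\le7$ we use instead the classical estimate [19, Section 7.33]
$$|P_j(s)|\le C_0\big(\lambda_j(1-s^2)\big)^{-1/4}.\tag{5}$$

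The next lemma finds a heavy cap whose radius is too large by a controlled factor.

**Lemma 4.** *Let $Q=\int T_u\,\pi(du)$, where $\pi$ is a probability measure on $[0,2]$ with mean at most $\tau$. Suppose that a risk function $g$ and a probability measure $\mu$ satisfy $\int(Qg-g)\,d\mu>\varepsilon$. Then $\mu(B(y,\Lambda\tau))\ge p$ for some $y$, where $\Lambda=\Lambda(n,k,\varepsilon)$ and*
$$p=\tfrac14\Big(\frac{\varepsilon}{8k^2}\Big)^{2k},\qquad\log\Lambda\le C_0(1+k/n)\log(k/\varepsilon).$$

*Proof.* The operator $I-Q$ multiplies harmonics of degree $j$ by a number $\kappa_j\in[0,\min\{2,\lambda_j\tau\}]$. Put
$$\omega=\frac\varepsilon{4k^2},\qquad w_j=\iint P_j(\langle x,y\rangle)\,d\mu(x)\,d\mu(y),\qquad\phi(u)=\int e^{-u(I-Q)}g\,d\mu .$$
For $u\ge0$ the operator $e^{-u(I-Q)}$ is Markov, so $0\le\phi(u)\le1$. By assumption, $\phi'(0)>\varepsilon$.

Let $h_a=(I-Q)^ke^{-u(I-Q)}\ell_a$, so that $|\phi^{(k)}(u)|=|\mathbb E\int h_A(Ux)\,d\mu(x)|$. We have $\mathbb E[h(Ux)h(Uy)]=\langle h,T_{d(x,y)}h\rangle_{L^2(\sigma)}$. Writing $\ell_{a,j}$ for the degree-$j$ component of $\ell_a$, we obtain
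$$|\phi^{(k)}(u)|^2\le\sum_a\mathbb E\Big(\int h_a(Ux)\,d\mu(x)\Big)^2=\sum_{a,j}\kappa_j^{2k}e^{-2u\kappa_j}w_j\|\ell_{a,j}\|_2^2 .$$

Suppose that $\kappa_j^{2k}w_j\le\omega^{2k}$ for all $j$. Then $|\phi^{(k)}|\le\sqrt m\,\omega^k\le(2\omega)^k$. On $[0,1/(2\omega)]$, the Taylor polynomial of $\phi$ at zero of degree $k-1$ is within $1/k!\le\frac12$ of $\phi$, and hence within $1$ of the constant $\frac12$. Markov's inequality for polynomials gives $|\phi'(0)|\le4\omega(k-1)^2\le\varepsilon$, a contradiction.

So $\kappa_j^{2k}w_j>\omega^{2k}$ for some $j$. Since $w_j\le1$ and $\kappa_j\le2$, this $j$ satisfies
$$\lambda_j>\omega/\tau,\qquad w_j>(\omega/2)^{2k}=4p .$$

For $n\ge8$, put $q=\min\{k,\lfloor n/4\rfloor-1\}$ and $W=9q(2p)^{-1/q}$. For $n\le7$, put $W=(C_0/(2p))^4$. By Lemma 3 or (5), $|P_j(s)|\le2p$ whenever $\lambda_j(1-s^2)\ge W$.

Set $\Lambda=W/\omega$, which obeys the stated bound. The pairs with $1-\langle x,y\rangle^2<\Lambda\tau$ must have $\mu\otimes\mu$-measure greater than $2p$. Hence $B(y,\Lambda\tau)\cup B(-y,\Lambda\tau)$ has mass greater than $2p$ for some $y$, and one of these caps has mass at least $p$. ∎

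We now prove the theorem.

**Case 1: $n\ge L+2$.** Take $\Phi=\Psi$ and put $\zeta=\delta\sqrt k$. Then $\eta\le\zeta\le\varepsilon/36$ and $36/L\le\zeta$.

*Part (a).* Let $a^*(w)$ minimize $T_t\ell_a(w)$, and let $g_0$ be the risk function of the rule $a^*(Uy)$. Then $T_tg_0(y)=\Psi(t)$.

Choose $u\in[0,1]$ with $(1-s)(1-u)=1-t$. Draw $Y$ uniformly at distance $u$ from $y$, independently of $U$, and let $g$ be the risk function of $a^*(UY)$. The quantity $\mathbb E\,\ell_{a^*(Uw)}(Ux)$ depends only on $d(w,x)$. Therefore, with $s'=d(x,y)$,
$$g(x)=T_{s'}T_ug_0(y).$$
Define $t'$ by $1-t'=(1-s')(1-u)$. If $|s'-s|\le\delta t$, then $|t'-t|\le\delta t$. Lemma 2(i) and (ii) give $g(x)\le\Psi(t)+\zeta+3\eta\le\Psi(t)+\varepsilon$.

*Part (b).* Let $\mu$ be carried by $\{g<\Psi(t)-\varepsilon\}$, and put $Z(y,\beta)=\int e^{-\beta d(x,y)}d\mu(x)$. Let $(y,\beta)\in\mathbb S\times(0,\infty)$ maximize
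$$\log Z(y,\beta)+L\log\beta-\beta t.\tag{6}$$
A maximizer exists because (6) tends to $-\infty$, uniformly in $y$, as $\beta\to0$ or $\beta\to\infty$.

Let $\nu$ have density $e^{-\beta d(x,y)}/Z(y,\beta)$ with respect to $\mu$. Write $d=d(x,y)$ and $\bar d=\mathbb E_\nu d$. The first- and second-order conditions in $\beta$ give
$$\bar d+t=L/\beta,\qquad\operatorname{Var}_\nu d\le L/\beta^2.\tag{7}$$
The same conditions along the great circle $y\cos\theta+h\sin\theta$, for a unit vector $h\perp y$, give
$$\mathbb E_\nu\langle x,h\rangle^2\le(1-\bar d)/\beta.\tag{8}$$
In particular $\bar d\le1$.

We claim that $\bar d<(1-\delta)t$. Suppose otherwise. Then $t\le2\bar d$, and (7) and (8) give
$$\operatorname{Var}_\nu d\le9\bar d^{\,2}/L,\qquad\mathbb E_\nu\langle x,h\rangle^2\le3\bar d/L .$$
The event $E=\{|d-\bar d|\le\bar d/2\}$ has $\nu$-probability at least $1-36/L\ge1-\zeta$. On $E$ we have $d(2-d)\ge3\bar d/4$. Writing $x=x(d,v)$, we obtain $\mathbb E_\nu[vv^\top\mathbf 1_E]\preceq(4/L)I$. Lemma 1 and Cauchy–Schwarz give
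$$\mathbb E_\nu g\ge\mathbb E_\nu\big[T_dg(y)\big]-3\zeta .$$
Lemma 2(ii) and the variance bound give
$$\mathbb E_\nu\big[T_dg(y)\big]\ge T_{\bar d}\,g(y)-5\zeta .$$
Finally, $T_{\bar d}\,g(y)\ge\Psi(t)-3\zeta$. This follows from Lemma 2(iii) if $\bar d\ge t$, and from Lemma 2(ii) and (1) if $(1-\delta)t\le\bar d<t$. Thus $\mathbb E_\nu g\ge\Psi(t)-11\zeta>\Psi(t)-\varepsilon$. This is impossible because $\nu\ll\mu$, and the claim follows.

By Markov's inequality $\nu(B(y,t))\ge\delta$, so $\mu(B(y,t))\ge\delta Z(y,\beta)$. Suppose that some cap $B(y_0,t_0)$ has $\mu$-mass at least $p_0$. Compare the maximum of (6) with its value at $(y_0,L/(t+t_0))$, and use $\beta^Le^{-\beta t}\le(L/(et))^L$. This gives $Z(y,\beta)\ge p_0(1+t_0/t)^{-L}$, and so
$$\mu(B(y,t))\ge\delta\,p_0\,(1+t_0/t)^{-L}.\tag{9}$$

The choice $(t_0,p_0)=(2,1)$ proves the last sentence of the theorem. By (1), Lemma 4 applies with $Q=T_t$ and $\tau=t$, so we may also choose $(t_0,p_0)=(\Lambda t,p)$. Since $n>k$, inequality (9) then proves (b) with $\log M\le C_0L\log(k/\varepsilon)$.

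**Case 2: $3\le n\le L+1$.** For $t>0$ put $\beta=\varepsilon^2/t$. Let $Q_t(x,\cdot)$ be the probability measure whose density with respect to $\sigma$ is proportional to $e^{-\beta d(x,\cdot)}$. Define $\Phi(t)=\int\min_aQ_t\ell_a\,d\sigma$, which is continuous on $(0,1]$, and set $\Phi(0)=\Psi(0)$.

*Part (a).* Draw $Y\sim Q_t(Uy,\cdot)$ and let $A$ minimize $Q_t\ell_a(Y)$. If $Y$ were drawn from $Q_t(Ux,\cdot)$, the risk at $x$ would equal $\Phi(t)$, by symmetry of the kernel. The mean of $Q_t(x,\cdot)$ is $cx$ for some $c\in[0,1]$. For $d(x,y)\le2t$ it follows that
$$\mathrm{KL}\big(Q_t(x,\cdot)\,\|\,Q_t(y,\cdot)\big)=\beta c\,d(x,y)\le2\varepsilon^2 .$$
Pinsker's inequality gives $g(x)\le\Phi(t)+\varepsilon$.

*Part (b).* The operator $Q_t$ is a mixture of the $T_u$, with density proportional to $u^{(n-3)/2}e^{-\beta u}(2-u)^{(n-3)/2}$ on $[0,2]$. This is a gamma density times a nonincreasing function. Its mean is therefore at most $(n-1)/(2\beta)\le\tau:=nt/\varepsilon^2$.

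As in (1), $Q_tg\ge\Phi(t)$ everywhere, so Lemma 4 gives a cap $B(y,\Lambda\tau)$ of mass at least $p$. By the usual volume bound, this cap is covered by at most $(1+2\sqrt{\Lambda n}/\varepsilon)^n$ caps $B(\cdot,t)$. This proves (b) with
$$\log M\le\log(1/p)+n\log\big(1+2\sqrt{\Lambda n}/\varepsilon\big)\le C_0(n+k)\log(k/\varepsilon)\le C_0L\log(k/\varepsilon).\qquad∎$$

### A.2 Proof of Theorem 2

We first record a consequence of Theorem 1(b). For any risk functions $g_1,\dots,g_N$ and any $t\in(0,1]$, there is a set $\mathcal C\subset\mathbb S$ of at most $N\lceil M\log(1/\varepsilon)\rceil$ points with
$$\Pr\big(\min_zg_z(X)<\Phi(t)-\varepsilon\big)\le\Pr\big(d(X,\mathcal C)\le t\big)+\varepsilon.\tag{10}$$
To see this, split the set on the left into disjoint parts, with $g_z<\Phi(t)-\varepsilon$ on the $z$-th part. In each part, repeatedly remove a cap that holds at least a fraction $1/M$ of the remaining probability. After $\lceil M\log(1/\varepsilon)\rceil$ steps, at most a fraction $\varepsilon$ remains.

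Now put $J=\lceil4/\varepsilon\rceil$, and take $\delta$, $M$ and $\Phi$ from Theorem 1 with accuracy $1/J$. Only $\Phi$ depends on the task.

**Codebook.** Let $N'=\lfloor e^R\rfloor\lceil M\log J\rceil$ and
$$F(t)=\max_{|\mathcal C|\le N'}\Pr\big(d(X,\mathcal C)\le t\big).$$
The probability is upper semicontinuous in $(\mathcal C,t)\in\mathbb S^{N'}\times[0,1]$. Hence the maximum is attained, and $F$ is nondecreasing and right-continuous. Two antipodal points show that $F(1)=1$.

For $j=1,\dots,J$, let $t_j$ be the least $t\ge0$ with $F(t)\ge j/J$, and choose a codebook attaining $F(t_j)$. Let $\mathcal C^\star$ be the union of these $J$ codebooks. Also fix a codebook in $\mathbb R^n$ that attains $D^*(R)$.

**Encoder.** Given $x$, let $s=d(x,\mathcal C^\star)$, and let $j$ be the least index with $s\le t_j$. Such an index exists almost surely. Let $c$ be the point nearest to $x$ in the MSE codebook. Let $u$ be a unit vector with $c\in\mathbb Ru$ and $s':=d(x,u)\le1$, taken on a fixed line if $c=0$.

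- If $s'\le(1+\delta)s$, send $(c,u)$. Set $y=u$ and reconstruct $x$ as $c$.
- Otherwise, send the nearest point $y\in\mathcal C^\star$ and the number $s_0$ obtained by rounding $s$ down to a multiple of $\delta^2/2$. Reconstruct $x$ as $(1-s_0)y$.

In both cases $d(x,y)\le(1+\delta)t_j$. Also send $j$ and a number $\hat s\in\{0,\delta t_j,2\delta t_j,\dots,t_j\}$ with $|d(x,y)-\hat s|\le\delta t_j$.

This encoder $f^\star$ does not depend on the task. It has at most
$$\big(2e^R+JN'(2\delta^{-2}+1)\big)\,J\,(\delta^{-1}+1)$$
messages, so its rate is at most $R+C_0\varepsilon^{-2}k\log(k/\varepsilon)$.

**Distortion.** Only the second case needs checking. There,
$$\|x-(1-s_0)y\|^2=s(2-s)+(s-s_0)^2\le s(2-s)+\delta^2s/2 .$$
Since $(1+\delta)s<s'\le1$, we have $1-s\ge\delta/2$. Hence
$$\|x-c\|^2\ge s'(2-s')=s(2-s)+(s'-s)(2-s-s')\ge s(2-s)+\delta^2s/2 .$$
The reconstruction is never worse than $c$, so $D(f^\star)\le D^*(R)$.

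**Classification.** Fix a task and put $\bar\Phi=\frac1J\sum_{i=1}^J\Phi(t_i)$. By construction $\Pr(j\le i)\ge i/J$ for all $i$. The decoder can therefore generate from $j$ a random index $i\ge j$ that is uniform on $\{1,\dots,J\}$. It then applies the rule of Theorem 1(a) with parameters $(y,\hat s,t_i)$. This gives
$$\bar r_\ell(f^\star)\le\bar\Phi+1/J.\tag{11}$$

**Converse.** Let $f$ have rate $R$, let $g_z$ be the risk functions of its optimal decoder, and put $\Gamma=\min_zg_z(X)$. Then $\bar r_\ell(f)\ge\mathbb E\Gamma$. For $0<t<t_j$, inequality (10) gives
$$\Pr\big(\Gamma<\Phi(t)-1/J\big)\le F(t)+1/J\le(j+1)/J .$$
Letting $t\uparrow t_j$ and using the continuity of $\Phi$, we get $\Pr(\Gamma<\Phi(t_j)-1/J)\le(j+1)/J$. This also holds if $t_j=0$, because $\Gamma\ge\Phi(0)$.

For each $j\le J-2$, the quantile function of $\Gamma$ is therefore at least $\Phi(t_j)-1/J$ on the interval $((j+1)/J,(j+2)/J)$. Integrating gives $\mathbb E\Gamma\ge\bar\Phi-3/J$. With (11), we conclude that $\bar r_\ell(f^\star)\le r_\ell^*(R)+4/J\le r_\ell^*(R)+\varepsilon$. ∎

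### A.3 Proof of Corollary 1

Put $N=\lceil2m/\varepsilon\rceil$. The decisions are the distributions $q_s=n_s/\sum_{s'}n_{s'}$, where the $n_s$ are positive integers with sum at most $N+m$. There are at most $(N+1)^m$ of them. Define the task
$$\ell_q(x)=\frac1{\log(N+m)}\sum_sp(s\mid x)\log\frac1{q_s}\in[0,1].$$
For any distribution $\pi$ on the classes, the choice $n_s=\lfloor N\pi_s\rfloor+1$ gives $\mathrm{KL}(\pi\|q)\le\log(1+m/N)\le\varepsilon/2$. Hence every encoder $f$ satisfies
$$H(S\mid f(X),U)\le\log(N+m)\,\bar r_\ell(f)\le H(S\mid f(X),U)+\varepsilon/2 .$$
Apply Theorem 2 with $(N+1)^m$ decisions and accuracy $\varepsilon/(2\log(N+m))$. ∎

### A.4 Proof of Theorem 3

We may assume that $m$ is large. Put $N=\lfloor m^{1/31}\rfloor$ and $R=\log N$. Let $u_1,\dots,u_N$ be equally spaced on a great circle. Let $v_1,\dots,v_N$ be unit vectors orthogonal to its plane, with pairwise inner products of modulus at most $\frac16$. A random choice provides such vectors when $n\ge C_0\log m$. With $I$ and $J$ independent and uniform on $\{1,\dots,N\}$, set
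$$X=\sqrt{1-N^{-4}}\,u_I+N^{-2}v_J .$$
For unit vectors $w_1,\dots,w_{N^{31}}$, define
$$\ell_a(x)=\mathbf 1\{\sqrt n\,|\langle w_a,x\rangle|>N^{-10}\},$$
and repeat decisions to obtain $m$ in total.

If $w$ is uniform on $\mathbb S$, the projection of $\sqrt n\,w$ on a subspace of dimension $r\in\{3,4\}$ has density proportional to $(1-\|y\|^2/n)_+^{(n-r-2)/2}$. For large $n$, this density is at most $C_0$ everywhere and at least $c_0$ on the unit ball.

**Separate encoders.** Sending $I$ shows that $D^*(R)\le N^{-4}$. Sending $J$ confines $X$ to a known three-dimensional subspace. Draw the $w_a$ independently and uniformly. Each decision then has zero loss on all unit vectors of the rotated subspace with probability at least $c_0N^{-30}$. Hence some choice of the $w_a$ gives $r_\ell^*(R)\le e^{-c_0N}\le\frac14$. Fix such a choice.

**A universal encoder.** Let $f$ be $(R,m,\frac14)$-universal and let $Z=f(X)$. Source points with different $I$ are at Euclidean distance at least $2/N$. By Markov's inequality, $I$ can be guessed from $Z$ with error probability at most $N^{-2}$.

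Any four source points with distinct values of $J$ have Gram matrix at least $\frac12N^{-4}$ times the identity. For fixed $a$, the probability over $U$ that all four have zero loss is therefore at most $C_0(N^{-10}/N^{-2})^4=C_0N^{-32}$. The probability that this happens for some $a$ is at most $C_0/N$.

Put $\pi_z=\max_j\Pr(J=j\mid Z=z)$. Four independent samples from the law of $X$ given $Z=z$ have distinct values of $J$, except with probability at most $6\pi_z$. Therefore
$$\mathbb E_U\max_a\Pr\big(\ell_a(UX)=0\mid Z=z,U\big)^4\le6\pi_z+C_0/N .$$
Since $\bar r_\ell(f)\le\frac12$, Jensen's inequality gives $\frac1{16}\le6\,\mathbb E\pi_Z+C_0/N$. For large $N$, it follows that $J$ can be guessed with probability at least $\frac1{100}$, and the pair $(I,J)$ with probability at least $\frac1{200}$.

The pair is uniform on $N^2$ values, so $f$ has at least $N^2/200$ messages. The penalty is at least $\log N-\log200$. ∎

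### A.5 Proof of Theorem 4

Let $R'=R+\log(1/\varepsilon)$, and let $\mathcal M$ be the set of laws $\mu$ with $\mathrm{KL}(\mu\|p_X)\le R'$. Define
$$\varphi_i(\mu,U)=\min_a\int\ell^i_a(Ux)\,d\mu(x),\qquad\Xi=\sup_{\mu\in\mathcal M}\frac1K\sum_i\big(\mathbb E_U\varphi_i(\mu,U)-\varphi_i(\mu,U_i)\big).$$
The supremum is measurable because $\mathcal M$ is separable in total variation.

**A finite cover.** Fix $U_1,\dots,U_K$ and $\mu\in\mathcal M$, and start from $\nu=p_X$. Suppose that one of the $Km$ functions $h=\ell_a^i\circ U_i$ has $|\int h\,d\mu-\int h\,d\nu|>\varepsilon$. Multiply $\nu$ by $e^{\pm4\varepsilon h}$, with the sign of this difference, and normalize. By Hoeffding's lemma, $\mathrm{KL}(\mu\|\nu)$ falls by at least $2\varepsilon^2$.

The procedure therefore stops within $q=\lceil R'/(2\varepsilon^2)\rceil$ steps. At that point $|\varphi_i(\mu,U_i)-\varphi_i(\nu,U_i)|\le\varepsilon$ for every $i$. The final $\nu$ is determined by a multiset of at most $q$ signed functions. It has at most
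$$\binom{2Km+q}{q}\le\big(e(1+2Km/q)\big)^q$$
possible values.

**Uniform deviation.** Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\,\Xi\le2\varepsilon+2\sqrt{\frac{2q}K\log\big(e(1+2Km/q)\big)}\le3\varepsilon,$$
by the assumption on $K$. McDiarmid's inequality gives $\Xi\le4\varepsilon$, except with probability $e^{-2K\varepsilon^2}$. Hoeffding's inequality gives
$$\frac1K\sum_ir_{\ell^i}(f^\star,U_i)\le\frac1K\sum_i\bar r_{\ell^i}(f^\star)+\varepsilon,\tag{12}$$
except with the same probability.

Assume both events, and let $f$ be any encoder of rate $R$. Its messages of probability less than $\varepsilon e^{-R}$ have total probability at most $\varepsilon$. Given any other message, the law of $X$ belongs to $\mathcal M$. Hence
$$\frac1K\sum_i\bar r_{\ell^i}(f)\le\frac1K\sum_ir_{\ell^i}(f,U_i)+5\varepsilon .$$
Combine this with (12) and with $\bar r_{\ell^i}(f^\star)\le\bar r_{\ell^i}(f)+\varepsilon$. ∎

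### A.6 Proof of Theorem 5

We use the sample converse of Kieffer [20], together with the continuity of $\mathcal D$ at $\rho$. For any codebooks in $\mathbb R^n$ of size at most $e^{n\rho+o(n)}$,
$$\liminf_n\frac1n\min_c\|X^n-c\|^2\ge\mathcal D(\rho)\quad\text{almost surely.}\tag{13}$$

Let $\bar X$ be the direction of $X^n$. The ergodic theorem gives $\|X^n\|^2/n\to P$. Fix $t\in(0,t_\rho)$. If $d(\bar X,y)\le t$, the point $(1-t)\sqrt{nP}\,y$ reproduces $X^n$ with per-letter error at most $Pt(2-t)+o(1)$, and $Pt(2-t)<\mathcal D(\rho)$. So (13) implies that, for all sets $\mathcal C_n\subset\mathbb S$ of size at most $e^{n\rho+o(n)}$,
$$\Pr\big(d(\bar X,\mathcal C_n)\le t\big)\to0.\tag{14}$$

Fix $\varepsilon\in(0,\frac12]$. In Theorem 1 we have $L=o(n)$. For large $n$ we may therefore take $\Phi=\Psi$ and $M=\delta^{-1}(1+2/t)^L=e^{o(n)}$.

**Part (a).** The risk of $f_n$ is at least $\mathbb E\min_zg_z(\bar X)$, where the $g_z$ are the risk functions of its optimal decoder. By (10) and (14), this is at least $\Psi(t)-2\varepsilon-o(1)$. Let $\varepsilon\downarrow0$.

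**Part (b).** Let $\hat X^n$ be the reconstruction and $y$ its direction. The nonnegative variables $\|X^n-\hat X^n\|^2/n$ satisfy the lower bound (13), and their means tend to $\mathcal D(\rho)$. They therefore converge to $\mathcal D(\rho)$ in probability. Since
$$\|X^n-\hat X^n\|^2\ge\|X^n\|^2\big(1-\langle\bar X,y\rangle_+^2\big),$$
we have $\Pr(d(\bar X,y)\le t)\to1$ for every $t>t_\rho$.

Append to the message the value $s$ of $d(\bar X,y)$, rounded down to a multiple of $1/n$. For large $n$ we have $\delta\ge n^{-1/2}$, so the rounding error is at most $\delta t$. Theorem 1(a) gives risk at most $\Psi(t)+\varepsilon+o(1)$. Let $\varepsilon\downarrow0$.

**Part (c).** By (14) and the proof of (b), $d(\bar X,y)\to t_\rho$ in probability. If $m_n$ is bounded, then $\delta$ is bounded below. Theorem 1(a) with $s=t=t_\rho$ gives risk at most $\Psi(t_\rho)+\varepsilon+o(1)$, with nothing appended.

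For the lower bound, (1) shows that $\Psi(t)=\min_gT_tg(y)$ for any fixed $y$. Lemma 2(ii) then gives
$$|\Psi(t)-\Psi(t_\rho)|\le\sqrt k\,|t/t_\rho-1|+2\eta .$$
Since $k$ is bounded and $\eta\to0$, letting $t\uparrow t_\rho$ in (a) completes the proof. ∎
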